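# Stable Optimal Control without Cost Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic discrete-time optimal control over an infinite horizon, with arbitrary state and control spaces, stage costs in $[0,\infty]$, and a cost-free absorbing destination. Bertsekas showed that the optimal cost over the policies that are stable with respect to a given forcing function solves Bellman's equation. It is the only solution among the functions that lie above it and tend to zero along stable trajectories, and value iteration converges to it from each such function. His proof goes through a family of perturbed problems and the general theory of nonnegative cost dynamic programming. We give a short, self-contained proof that uses neither, based on the fact that stability is unaffected by finitely many initial stages of finite cost. We also obtain the accompanying optimality condition for stable stationary policies, and the smallest and largest nonnegative solutions that vanish at the destination.

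## 1. Introduction

Let $X$ and $U$ be arbitrary sets of states and controls, and consider the system

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\ldots,\tag{1.1}$$

where every $U(x)\subset U$ is nonempty. Applying $u$ at $x$ costs $g(x,u)\in[0,\infty]$. One state $t$, the *destination*, satisfies $f(t,u)=t$ and $g(t,u)=0$ for all $u\in U(t)$.

A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ of functions with $\mu_k(x)\in U(x)$ for all $x$. If all the $\mu_k$ equal one function $\mu$, the policy is *stationary* and is written $\mu$. The cost of $\pi$ from $x_0$ and the optimal cost are

$$J_\pi(x_0)=\sum_{k=0}^\infty g\big(x_k,\mu_k(x_k)\big),\qquad J^*(x_0)=\inf_\pi J_\pi(x_0),$$

where the states obey Eq. (1.1) with $u_k=\mu_k(x_k)$. For $J:X\to[0,\infty]$, put

$$(TJ)(x)=\inf_{u\in U(x)}\big\{g(x,u)+J\big(f(x,u)\big)\big\}.$$

*Bellman's equation* is $J=TJ$, and *value iteration* (VI) from $J$ produces the sequence $\{T^kJ\}$. The mapping $T$ is monotone: $J\le J'$ implies $TJ\le TJ'$. We write $\mathcal J$ for the set of $J:X\to[0,\infty]$ with $J(t)=0$. Limits and inequalities of functions are pointwise, and $\inf\emptyset=\infty$.

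Different requirements on how $t$ is approached can produce different solutions of Bellman's equation. The next example combines features of Examples 3.2 and 4.1 of [Ber17].

**Example 1.1 (Three Solutions).** Let $X=[0,1]$ and $t=0$. At state $1$ we may stay for free or pay $1$ to move to $1/2$. At $x\in(0,1)$ we may move to $x/2$ for free or pay $1$ to move to $0$. Within $\mathcal J$, Bellman's equation reads

$$J(1)=\min\{J(1),\,1+J(1/2)\},\qquad J(x)=\min\{J(x/2),\,1\},\quad 0<x<1.$$

The unrestricted optimal cost is identically $0$. If we require $\sum_k x_k<\infty$, the optimal cost is $1$ at state $1$ and $0$ elsewhere. If we require arrival at $0$, it is $2$ at state $1$ and $1$ on $(0,1)$. All three functions solve the equation.

The main theorem of Bertsekas [Ber17, Prop. 3.4], with its specialization [Ber17, Prop. 3.5], explains this behavior in general; see also [Ber18, Section 4.5]. The proof in [Ber17] adds a penalty $\delta p(x)$ to the stage cost. It applies to the perturbed problem the theory originating with Strauch [Str66], including the existence of policies that are $\epsilon$-optimal at all states at once. After three preparatory propositions, it obtains Bellman's equation by letting $\delta\downarrow0$. We know of no earlier proof of the theorem that avoids the perturbation.

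We observe that Bellman's principle of optimality [Bel57] applies directly to the restricted problem, because stability depends only on the tail of a finite-cost trajectory. This removes the perturbed problems, the three preparatory propositions, the limit in $\delta$, and every appeal to outside results.

The individual devices we use are known. Our bound on the VI iterates is the one in [Ber17]. It appears earlier in [Ber15a, Prop. 2] and [YuB15, Appendix E], and abstractly in [Ber15b, Props. 3.1 and 3.2], where the fixed point property of the restricted cost is a hypothesis. The telescoping argument for the optimality condition is a deterministic form of the "thrifty and equalizing" criterion of Dubins and Savage [DuS65]. In related work, Kamihigashi [Kam14] treats the unrestricted value function by elementary methods. Willems [Wil71] connects asymptotic constraints with extremal solutions of the Riccati equation, and Akian, Gaubert, and Walsh [AGW09] describe solutions of deterministic Bellman equations through the behavior of paths at infinity.

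Section 2 defines stability and records two observations about it. Section 3 proves the theorem, specializes it to terminating policies, and ends with two examples.

## 2. Stable Policies and Trajectories

Fix a *forcing function*, that is, a function $p:X\to[0,\infty)$ that vanishes exactly at $t$. A *trajectory* is a sequence $\omega=\{(x_k,u_k)\}_{k\ge0}$ satisfying Eq. (1.1). Its cost is $G(\omega)=\sum_k g(x_k,u_k)$.

**Definition 2.1:** A trajectory $\omega$ is *$p$-stable* if

$$G(\omega)<\infty\qquad\text{and}\qquad\sum_{k=0}^\infty p(x_k)<\infty.\tag{2.1}$$

Let $\Pi_{p,x}$ be the set of policies that generate a $p$-stable trajectory from $x$. The *restricted optimal cost* and its effective domain are

$$\hat J_p(x)=\inf_{\pi\in\Pi_{p,x}}J_\pi(x),\qquad \widehat X_p=\{x\mid\hat J_p(x)<\infty\}=\{x\mid\Pi_{p,x}\ne\emptyset\}.$$

A policy is *$p$-stable* if it lies in $\Pi_{p,x}$ for every $x\in\widehat X_p$. These policies form the set $\Pi_p$.

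In [Ber17] the requirement is written as $G(\omega)+\delta\sum_kp(x_k)<\infty$ for all $\delta>0$, which is the same as Eq. (2.1). We need two observations.

(a) *Stability is a property of the tail.* A $p$-stable trajectory remains $p$-stable if we delete finitely many initial stages, or precede it by finitely many stages of finite cost. Indeed, each series in Eq. (2.1) loses or gains finitely many finite terms.

(b) *Trajectories are realized by policies.* Given a trajectory $\omega=\{(x_k,u_k)\}$ and any stationary policy $\mu$, define a policy by

$$\mu_k(x_k)=u_k,\qquad\mu_k(x)=\mu(x)\quad\text{for }x\ne x_k.\tag{2.2}$$

This policy generates $\omega$ from $x_0$. Hence

$$\hat J_p(x)=\inf\{G(\omega)\mid\omega\text{ is a $p$-stable trajectory starting at }x\}.\tag{2.3}$$

If $\mu$ and $\omega$ are both $p$-stable, then so is the policy (2.2). From a state in $\widehat X_p$, it either follows $\mu$ forever, or follows $\mu$ for finitely many stages and then a tail of $\omega$. In the second case observation (a) applies.

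## 3. Optimization over Stable Policies

The sets of functions in the theorem are

$$S_p=\{J\in\mathcal J\mid J(x_k)\to0\text{ along every $p$-stable trajectory}\},\qquad \mathcal W_p=\{J\in S_p\mid J\ge\hat J_p\}.$$

By observation (b), they coincide with the sets of the same names in [Ber17].

**Proposition 3.1:** For every forcing function $p$, the following hold.

(a) $\hat J_p$ lies in $\mathcal W_p$ and solves Bellman's equation, and no other function in $\mathcal W_p$ solves it.

(b) (*VI Convergence*) $T^kJ\to\hat J_p$ for every $J\in\mathcal W_p$.

(c) (*Optimality Condition*) For a $p$-stable stationary policy $\mu$, the following are equivalent:

- (i) $\mu(x)\in\arg\min_{u\in U(x)}\{g(x,u)+\hat J_p(f(x,u))\}$ for all $x\in X$.
- (ii) $J_\mu=\hat J_p$ on $\widehat X_p$.
- (iii) $J_\mu\le J_\pi$ on $\widehat X_p$ for all $\pi\in\Pi_p$.

**Proof:** (a), (b) Fix $x\in X$ and $u\in U(x)$, and consider the $p$-stable trajectories whose first stage is $(x,u)$. If $g(x,u)<\infty$, then by observation (a) they are exactly the $p$-stable trajectories from $f(x,u)$, preceded by $(x,u)$. If $g(x,u)=\infty$, there are none. In both cases the infimum of their costs is $g(x,u)+\hat J_p(f(x,u))$. Taking the infimum over $u$ and using Eq. (2.3), we get

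$$\hat J_p=T\hat J_p.\tag{3.1}$$

Every tail of a $p$-stable trajectory is $p$-stable, so along such a trajectory

$$0\le\hat J_p(x_k)\le\sum_{m=k}^\infty g(x_m,u_m)\to0.\tag{3.2}$$

Also $\hat J_p(t)=0$, since staying at $t$ is $p$-stable and free. Thus $\hat J_p\in\mathcal W_p$.

Now let $J\in S_p$, and let $\omega$ be a $p$-stable trajectory from $x_0$. Using the definition of $T$ a total of $k$ times gives

$$(T^kJ)(x_0)\le\sum_{m=0}^{k-1}g(x_m,u_m)+J(x_k),$$

and the right side tends to $G(\omega)$. Taking the infimum over $\omega$, which is $\infty$ if there is no such $\omega$, we obtain

$$\limsup_{k\to\infty}T^kJ\le\hat J_p,\qquad\forall\ J\in S_p.\tag{3.3}$$

If also $J\ge\hat J_p$, then $T^kJ\ge T^k\hat J_p=\hat J_p$ for all $k$, and (b) follows. In particular, a solution $J\in\mathcal W_p$ satisfies $J=T^kJ\to\hat J_p$, which completes (a).

(c) From any $x_0\in\widehat X_p$, the trajectory of $\mu$ is $p$-stable, so it has finite stage costs and stays in $\widehat X_p$. Hence

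$$r(x)=g\big(x,\mu(x)\big)+\hat J_p\big(f(x,\mu(x))\big)-\hat J_p(x)$$

is finite on $\widehat X_p$, and it is nonnegative by Eq. (3.1). Summing along the trajectory and using Eq. (3.2), we get

$$J_\mu(x_0)-\hat J_p(x_0)=\sum_{k=0}^\infty r(x_k).$$

So (ii) holds if and only if $r=0$ on $\widehat X_p$. This is condition (i), because outside $\widehat X_p$ the infimum in (i) is $\infty$ by Eq. (3.1), and every control attains it.

Finally, since $\mu$ is $p$-stable, observation (b) shows that every $p$-stable trajectory is generated by a policy in $\Pi_p$. Thus $\inf_{\pi\in\Pi_p}J_\pi=\hat J_p$ on $\widehat X_p$. As $\mu\in\Pi_p$, conditions (ii) and (iii) are equivalent. **Q.E.D.**

This is Prop. 3.4 of [Ber17], with optimality over the $p$-stable policies spelled out. The proof there derives $J_\mu\le\hat J_p$ from (i), and derives (i) from $J_\mu=\hat J_p$. Part (c) contains both implications, since for a $p$-stable $\mu$, condition (ii) is the same as $J_\mu\le\hat J_p$ on all of $X$.

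### Terminating Policies and the Extreme Solutions

Let $p^+$ be the forcing function that equals $1$ at every $x\ne t$. A trajectory is $p^+$-stable exactly when it reaches $t$ in finitely many stages at finite cost. As in [Ber17], we call the $p^+$-stable policies *terminating* and write $J^+=\hat J_{p^+}$. The next proposition is Prop. 3.5 of [Ber17], together with the classical characterization of $J^*$ [Str66], whose standard proof we include.

**Proposition 3.2:**

(a) $J^*$ and $J^+$ are solutions of Bellman's equation in $\mathcal J$, and every solution $J\in\mathcal J$ satisfies $J^*\le J\le J^+$.

(b) (*VI Convergence*) $T^kJ\to J^+$ for every $J\in\mathcal J$ with $J\ge J^+$.

(c) (*Optimality Condition*) A terminating stationary policy $\mu$ is optimal among terminating policies, at all states where $J^+$ is finite, if and only if $\mu(x)$ attains the infimum in $(TJ^+)(x)$ for all $x\in X$.

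**Proof:** A $p^+$-stable trajectory is eventually at $t$, so $S_{p^+}=\mathcal J$. Proposition 3.1 therefore gives (b), (c), and $J^+=TJ^+$. By Eq. (3.3), every solution $J\in\mathcal J$ satisfies $J\le J^+$.

The proof of Eq. (3.1) did not use the positivity of $p$. With $p\equiv0$ it gives $J^*=TJ^*$, and clearly $J^*(t)=0$. Let $J\ge0$ be a solution, let $J(x_0)<\infty$, and let $\epsilon>0$. Choose controls successively so that

$$g(x_k,u_k)+J(x_{k+1})\le J(x_k)+\epsilon\,2^{-k-1}.$$

All terms are finite, by induction. Adding these inequalities and using $J\ge0$ gives $J^*(x_0)\le\sum_kg(x_k,u_k)\le J(x_0)+\epsilon$. Hence $J^*\le J$. **Q.E.D.**

The two examples below play no part in the proofs. The first shows why costs in Prop. 3.1(c) must be compared on $\widehat X_p$.

**Example 3.1 (A State with No Stable Trajectory).** Let $X=\{t,1\}$, $U(1)=\{0,1\}$, $f(1,u)=1$, and $g(1,u)=u$. Then $\hat J_p(1)=\infty$, and every stationary policy is $p$-stable and satisfies (i). The choice $\mu(1)=0$ has cost $0$ from state $1$, while $\mu(1)=1$ has cost $\infty$. So neither (ii) nor (iii) can be extended to all of $X$.

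The second example concerns a step of the perturbation argument that our proof bypasses.

**Example 3.2 (A Fixed Perturbation).** Proposition 3.2 in the arXiv version of [Ber17] asserts that, for given $\delta>0$, a policy $\pi$ that is $\epsilon$-optimal for the stage cost $g+\delta p$ satisfies $J_\pi\le\hat J_p+\epsilon$. This can fail. Let $X=\{t,1,2\}$. From $2$ we may move to $t$ at cost $1$ or to $1$ for free, and from $1$ we move to $t$ for free. With $p=p^+$ and $\delta=2$, the direct route from $2$ has perturbed cost $3$ and the other route has perturbed cost $4$. The direct route is thus optimal for the perturbed problem, yet its original cost exceeds $\hat J_p(2)=0$ by $1$. As Prop. 3.1 shows, the main theorem is unaffected.

## 4. Concluding Remarks

The forcing function entered the proof of Prop. 3.1 only through observation (a) and the stability of trajectories that stay at $t$. The same proof therefore works for any class of finite-cost trajectories with these two properties. When $X$ is a metric space, examples are the finite-cost trajectories that converge to $t$, and those that converge to $t$ at some geometric rate.

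The argument does rely on the system being deterministic. In a stochastic problem, the expected time to reach $t$ may be finite from every successor of a state and infinite from the state itself, so the analog of observation (a) fails. We make no claim about stochastic problems, or about the policy iteration results in Section 4 of [Ber17].
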